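\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\usepackage{microtype}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\textbf{Trading Polyhedra for Cut Points in Carved Inference}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A researcher with a staggered difference-in-differences design may keep only the cohorts whose
estimated pre-trends look flat. \citet{arora2026} show that, when the event-study estimates are Gaussian with
known positive-definite covariance, a carved confidence interval covers the reduced-form aggregate of the
retained cohorts with exactly the nominal probability, given any nonempty selection. Their proof imports the
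polyhedral lemma, and further lemmas are needed to see that inverting its pivot produces an interval. We give
a short, self-contained proof of the same theorem for the same interval. With the Gaussian remainder held
fixed, the screen cuts the real line at finitely many explicit points. Learning which coordinates breached,
and with which signs, is the same as learning which gap between cuts holds the estimate. This yields the
truncation limits, the truncated law and the uniform pivot together. One identity for the odds of the pivot
then shows that its inversion is a nonempty bounded interval. The proof needs no constraint matrix,
likelihood-ratio lemma, differentiation under the integral, or Gaussian tail bound.
\end{abstract}

\medskip
\noindent\textbf{Keywords. } Difference-in-differences, Staggered adoption, Post-selection inference,
Truncated normal distribution.

\smallskip
\noindent\textbf{JEL classification. } C12, C21, C23.

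\section{Introduction}

Difference-in-differences estimates are usually defended by their pre-trends. Under staggered adoption each
cohort has its own, and it is tempting to report an effect only for the cohorts that pass inspection. But
pre- and post-treatment estimates share sampling error, so the inspection changes the distribution of the
number reported \citep{roth2022}. A conventional confidence interval takes no account of this.

Conditional inference supplies a correction. The polyhedral lemma of \citet{lee2016} says that a Gaussian
contrast, given a system of linear inequalities and the part of the data independent of the contrast, is
truncated normal. \citet{fithian2014} develop the general conditional theory and data carving, and
\citet{tian2018} study selection with added noise. \citet{roth2018} applies the lemma to an event study that
has passed a pre-trends test. \citet{arora2026} apply it to a screen, possibly randomized, that retains some
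cohorts and drops others. Their main result, Theorem~1, gives exact coverage of the retained cohorts'
reduced-form aggregate in the Gaussian model with known covariance, however close the pre-trends lie to the
threshold.

That proof is brief because most of the work is cited. Written out, it encodes each outcome of the screen as
a polyhedron, solves the inequalities for the contrast in three cases, derives the pivot, and averages over
polyhedra. To conclude that the confidence set is an interval with well-defined endpoints, one must also prove
that the pivot is monotone in the hypothesized mean and find its limits at infinity.

We prove the theorem from first principles, under the same assumptions, with two simplifications. First, we
treat all outcomes of the screen at once. Along the line on which the estimate moves, a screened coordinate
changes status only where it crosses a threshold. The truncation limits are therefore the two crossings
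nearest the estimate, whichever cohorts they come from and whatever the signs. Second, we write the odds of
the pivot as a ratio of two integrals that both start at the observed estimate. The numerator rises from zero
to infinity while the denominator falls from infinity to zero, which settles monotonicity and both limits in
one step.

The ingredients have precedents. The Gaussian decomposition and the pivot are those of \citet{lee2016}.
Restricting a selection event to a line appears in \citet[Section~5.1]{fithian2014} and
\citet[Theorem~3.3.1]{lee2015}, and \citet{leduy2020} compute lasso selection events by following breakpoints
along that line. The closest proof, and the most compact earlier one we know, is that of
\citet[Lemma~7]{hoshino2026}, written for the selection of control groups. It handles a general truncation
set, obtains monotonicity by differentiation, and obtains the limits by a separate exponential-tilting
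argument. Our odds identity is also an exponential tilt, used so that the differentiation can be dropped. The
contribution is a shorter route to a known theorem.

Section~\ref{sec:screen} describes the model and the screen. Section~\ref{sec:honest} constructs the interval
and proves the theorem. Section~\ref{sec:compare} compares the argument with its predecessors, and
Section~\ref{sec:conc} concludes.

\section{The screened aggregate}\label{sec:screen}

\subsection{Setup}

We work in the model of \citet{arora2026}. There are finitely many treated cohorts $g$, each with one or more
pre-treatment and post-treatment event-study coefficients. The estimates are stacked as
$\hat\beta=(\hat\beta_{\mathrm{pre}}',\hat\beta_{\mathrm{post}}')'$, with mean $\beta$ and covariance
$\Sigma$. The blocks of $\Sigma$ are $\Sigma_{\mathrm{pre}}$, $\Sigma_{\mathrm{post}}$ and
$\Sigma_{\mathrm{pre,post}}$. Each nonempty set $S$ of cohorts has a nonrandom weight vector $\ell_S\neq0$,
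which defines the reduced-form aggregate, its estimate, and the variance of that estimate,
\[
\theta_S=\ell_S'\beta_{\mathrm{post}},\qquad
\hat\theta_S=\ell_S'\hat\beta_{\mathrm{post}},\qquad
s_S^2=\ell_S'\Sigma_{\mathrm{post}}\ell_S .
\]
Write $\beta_{\mathrm{post}}=\tau_{\mathrm{post}}+\delta_{\mathrm{post}}$ for the split into causal effects and
differential trends. The aggregate $\theta_S$ equals the causal effect $\ell_S'\tau_{\mathrm{post}}$ when
$\ell_S'\delta_{\mathrm{post}}=0$, as it does under parallel trends for the cohorts in $S$.

\subsection{Selection and estimation}

The screen reads $X=\hat\beta_{\mathrm{pre}}+\omega$, where $\omega$ is optional added noise. A coordinate
$j=(g,e)$ of $X$ refers to cohort $g$ in pre-period $e$. For a threshold $c>0$ the retained set is
\[
\hat S=\big\{g:\ \max_e\lvert X_{(g,e)}\rvert\le c\big\},
\]
and the researcher reports $\hat\theta_{\hat S}$ when $\hat S$ is nonempty.

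\begin{definition}[Breach pattern]
The pattern of a vector $x$ is the vector $\kappa(x)$ with entries
$\kappa_j(x)=\mathbf 1\{x_j>c\}-\mathbf 1\{x_j<-c\}$.
\end{definition}

The pattern $\kappa(X)$ lists the breaching coordinates and their signs. It is the full active set on which
the proof of \citet{arora2026} conditions. It determines $\hat S$, because a cohort is retained exactly when
all its entries are zero.

\section{Honest inference}\label{sec:honest}

\begin{assumption}[Gaussian model]\label{ass:gauss}
(i) $\hat\beta\sim\mathcal N(\beta,\Sigma)$ with $\Sigma$ known and positive definite.
(ii) $\omega\sim\mathcal N(0,\gamma\Sigma_{\mathrm{pre}})$ is independent of $\hat\beta$, for a fixed
$\gamma\ge0$.
\end{assumption}

Under this assumption $s_S>0$, and $X$ has an everywhere positive density, so every set of cohorts is
selected with positive probability.

Fix a nonempty $S$, whether or not it is selected, and abbreviate $T=\hat\theta_S$ and $s=s_S$. Regress $X$
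on $T$, with slope $b$ and remainder $r$ given by
\[
b=\Sigma_{\mathrm{pre,post}}\,\ell_S/s^2,\qquad r=X-bT .
\]
The \emph{cuts} are the values of $t$ at which a coordinate of $r+bt$ crosses a threshold,
\begin{equation}\label{eq:cuts}
\frac{c-r_j}{b_j}\quad\text{and}\quad\frac{-c-r_j}{b_j},\qquad\text{for each $j$ with } b_j\neq0 .
\end{equation}
Let $\mathcal V^-$ be the largest cut strictly below $T$, or $-\infty$ if there is none. Let $\mathcal V^+$ be
the smallest cut strictly above $T$, or $+\infty$ if there is none. Write $\Phi$ and $\varphi$ for the standard
normal distribution function and density, and put $\Phi_\theta(t)=\Phi((t-\theta)/s)$. For $\alpha\in(0,1)$,
the truncated-normal pivot and the carved confidence set are
\begin{equation}\label{eq:pivot}
p(\theta)=\frac{\Phi_\theta(T)-\Phi_\theta(\mathcal V^-)}{\Phi_\theta(\mathcal V^+)-\Phi_\theta(\mathcal V^-)},
\qquad
\mathcal C_{1-\alpha}(S)=\Big\{\theta:\ \frac\alpha2\le p(\theta)\le1-\frac\alpha2\Big\}.
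\end{equation}

The following is Theorem~1 of \citet{arora2026}, with the conditioning on the pattern written out. As there,
the inequalities defining a polyhedron may be strict or weak.

\begin{theorem}[Exact carved inference]\label{thm:main}
Under Assumption~\ref{ass:gauss}, the following hold for every $\beta$, every nonempty $S$ and every
$\alpha\in(0,1)$.
\begin{enumerate}
\item[(i)] The event $\{\hat S=S\}$, refined by the value of the pattern $\kappa(X)$, is a polyhedron in
$(\hat\beta,\omega)$.
\item[(ii)] Given the remainder and the pattern, the estimate is truncated normal,
\[
\hat\theta_S\mid r,\ \kappa(X)\ \sim\ \mathcal{TN}\big(\theta_S,\ s_S^2,\ [\mathcal V^-,\mathcal V^+]\big).
\]
The pivot $p(\theta_S)$ is uniform on $(0,1)$ and independent of $(r,\kappa(X))$, and hence of $\hat S$.
\item[(iii)] In every sample, $\mathcal C_{1-\alpha}(S)$ is a nonempty, closed and bounded interval.
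\item[(iv)] Coverage is exact,
\[
\Pr\big(\theta_S\in\mathcal C_{1-\alpha}(S)\mid\hat S=S\big)
=\Pr\big(\theta_{\hat S}\in\mathcal C_{1-\alpha}(\hat S)\mid\hat S\neq\varnothing\big)=1-\alpha .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The pattern determines $\hat S$. Fixing it amounts to confining each $X_j$, a linear function of
$(\hat\beta,\omega)$, to one of three intervals.

(ii) The pair $(r,T)$ is jointly Gaussian with
$\operatorname{Cov}(r,T)=\Sigma_{\mathrm{pre,post}}\ell_S-bs^2=0$, so $r$ and $T$ are independent. We may
therefore hold $r$ at any value and keep $T\sim\mathcal N(\theta_S,s^2)$. The cuts are then constants. They
divide the line into finitely many open intervals, the \emph{gaps}, and almost surely $T$ falls in one of
them, namely $(\mathcal V^-,\mathcal V^+)$.

Each entry of $\kappa(r+bt)$ is monotone in $t$ and jumps exactly at that coordinate's cuts. So the pattern
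is constant on each gap and differs between any two gaps. Since $X=r+bT$, conditioning on the pattern is
conditioning on the gap that contains $T$, which gives the truncated law.

The variable $\Phi_{\theta_S}(T)$ is uniform on $(0,1)$. Given the gap, it is uniform between
$\Phi_{\theta_S}(\mathcal V^-)$ and $\Phi_{\theta_S}(\mathcal V^+)$, and \eqref{eq:pivot} rescales that range
to $(0,1)$. Thus $p(\theta_S)$ has the same uniform law whatever the remainder and the pattern, and so is
independent of them.

(iii) Fix the data, and put $z=(\theta-T)/s$ and $d^\pm=\lvert\mathcal V^\pm-T\rvert/s\in(0,\infty]$.
Integrating the normal density outward from $T$ in each direction and cancelling $\varphi(z)$ gives
\begin{equation}\label{eq:odds}
\frac{1-p(\theta)}{p(\theta)}
=\frac{\int_0^{d^+}\varphi(u-z)\,du}{\int_0^{d^-}\varphi(u+z)\,du}
=\frac{\int_0^{d^+}e^{zu}\,e^{-u^2/2}\,du}{\int_0^{d^-}e^{-zu}\,e^{-u^2/2}\,du}.
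\end{equation}
The integrals are positive and finite. For each $u>0$, $e^{zu}$ increases strictly from $0$ to $\infty$ as
$\theta$ runs over the real line. By monotone convergence the last numerator does the same, and the last
denominator does the reverse. Hence $p$, which is continuous by \eqref{eq:pivot}, decreases strictly from $1$
to $0$, and $\mathcal C_{1-\alpha}(S)=[\,p^{-1}(1-\alpha/2),\ p^{-1}(\alpha/2)\,]$.

(iv) The interval covers $\theta_S$ exactly when $p(\theta_S)\in[\alpha/2,1-\alpha/2]$. By (ii),
\[
\Pr\big(\theta_S\in\mathcal C_{1-\alpha}(S),\ \hat S=S\big)=(1-\alpha)\Pr(\hat S=S).
\]
Dividing by $\Pr(\hat S=S)$ gives the first probability. Summing over nonempty $S$ and dividing by
$\Pr(\hat S\neq\varnothing)$ gives the second.
\end{proof}

Coverage equals $1-\alpha$ at every $\beta$, so it is uniform in $\beta$ and requires no separation of the
pre-trends from the threshold. The next three remarks match the statement to the original. The proof above
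does not depend on them.

\begin{remark}[The interval is the same]\label{rem:same}
The limits supplied by the polyhedral lemma are the endpoints of $\{t:\kappa(r+bt)=\kappa(X)\}$. Almost surely
this set is, apart from its endpoints, the gap containing $T$. The limits, the pivot and the interval therefore
agree almost surely with those of the polyhedral construction. The list \eqref{eq:cuts} includes the
non-breaching coordinates of dropped cohorts, since crossing one of their cuts changes the active set. Here we
follow the proof in \citet{arora2026} rather than their Remark~2, which lists only the breach constraint of a
dropped cohort.
\end{remark}

\begin{remark}[The role of the pattern]
The display in the original theorem shows only $\{\hat S=S\}$ and $r$. The conditioning on coordinates and
signs comes from its first sentence and from Assumption~2(iii) of that paper, and the single-interval law needs
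it. To see this, take $\gamma=0$ and two cohorts with one coefficient of each kind. Let $X_1$,
$T=\hat\beta_{1,\mathrm{post}}$, $\hat\beta_{2,\mathrm{post}}$ and $\varepsilon$ be independent standard
normals, and let $X_2=T+\varepsilon$. For $S=\{1\}$ the remainder is $r=(X_1,\varepsilon)'$. Given only $r$ and
$\hat S=\{1\}$, the estimate ranges over the two half-lines $\lvert t+\varepsilon\rvert>c$. The coverage in
part~(iv) holds without conditioning on the pattern.
\end{remark}

\begin{remark}[Other records of the screen]
Assumption~2(iii) of \citet{arora2026} can also be read as recording one coordinate per cohort with its sign,
such as the first to breach or the largest in absolute value, with ties broken by order. Such a record
partitions the values of $X$ into finitely many polyhedra, on each of which $\hat S$ is constant. The proof
covers every partition of this kind. A line meets a convex set in an interval, so for fixed $r$ the cells
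divide the line $t\mapsto r+bt$ into finitely many intervals. Take their finite endpoints as the cuts.
Conditioning on the cell is again conditioning on the gap, and the rest of the proof is unchanged. Almost
surely the limits are the nearest crossings, on either side of $T$, of the hyperplanes defining the observed
cell.
\end{remark}

\citet{arora2026} reach the causal effect by widening the interval by a bound on the differential trend, in
the manner of \citet{rambachan2023}. Their argument for this step carries over as it stands.

\begin{corollary}[Causal coverage]
Under Assumption~\ref{ass:gauss}, let $S$ be nonempty and suppose
$\lvert\ell_S'\delta_{\mathrm{post}}\rvert\le B_S$ for a constant $B_S$. Given $\hat S=S$, the interval
$\mathcal C_{1-\alpha}(S)$ extended by $B_S$ at each end covers $\ell_S'\tau_{\mathrm{post}}$ with probability
at least $1-\alpha$.
\end{corollary}

\begin{proof}
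The causal effect lies within $B_S$ of $\theta_S$, so the extended interval covers it whenever
$\theta_S\in\mathcal C_{1-\alpha}(S)$. Apply Theorem~\ref{thm:main}(iv).
\end{proof}

\section{Where the proof is simpler}\label{sec:compare}

Beyond elementary conditioning and calculus, the proof uses three textbook facts. Uncorrelated jointly Gaussian
variables are independent, $\Phi$ of a standard normal variable is uniform, and monotone limits pass under an
integral. The first two are also the core of the earlier proofs, and we save nothing there. The savings come
in finding the truncation limits and in inverting the pivot.

For the limits, \citet[Lemma~5.1]{lee2016} start from one system $Ay\le h$ and sort its rows by whether their
slope in the contrast is negative, positive or zero. This gives a lower limit, an upper limit, and a third
statistic $\mathcal V^0$ that decides whether the remainder is feasible. The third statistic is carried into
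their Theorem~5.2 and removed by independence. To apply these results, \citet{arora2026} first assemble the
system, treating retained and dropped cohorts separately. The arguments for general selection events in
\citet{fithian2014}, \citet{lee2015} and \citet{hoshino2026} reach a uniform pivot without this work, but for
the present theorem they leave the truncation set still to be identified. In our proof the single list
\eqref{eq:cuts} serves every pattern, and one sentence identifies the set. No feasibility condition arises,
because every gap is a nonempty open interval and has positive probability.

For the inversion, the earlier treatments use two arguments. \citet[Theorem~6.1]{lee2016} derive monotonicity
from the monotone likelihood ratio of the truncated normal family, with the details in an appendix.
\citet[Lemma~A.2]{kivaranovic2021} supply the existence of the endpoints. In a related model,
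\citet{andrews2019} prove monotonicity and then obtain the limits from Mills' ratio. \citet{hoshino2026}
differentiate under a normal envelope and then call on the tilting argument of another lemma. Here both
conclusions are read from \eqref{eq:odds}. Its integrals are truncated forms of the classical representation
of Mills' ratio, $\int_0^\infty e^{-zu-u^2/2}\,du$, but no estimate of them is needed. Starting both at $T$
keeps $u$ positive in each, so the two integrands move in opposite directions point by point. The same line
covers two-sided, one-sided and absent truncation.

\section{Conclusion}\label{sec:conc}

Exact carved inference after a flatness screen rests on two elementary facts. Given the Gaussian remainder,
the breach pattern reveals only which gap between cuts contains the estimate, and the pivot is uniform within
every gap. The odds of the pivot are an increasing integral divided by a decreasing one, so inversion gives an
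interval. Together these prove the main theorem of \citet{arora2026} for any number of cohorts and pre-periods
and any randomization scale. Like that theorem, the result concerns Gaussian estimates with known covariance.
An estimated covariance calls for an asymptotic argument, which we have not addressed.

\end{document}
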